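# Late and Abrupt Emergence of Linear Truth Encodings under Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models often separate true from false statements along a linear direction. Ravfogel, Yehudai, Linzen, Bruna and Bietti (2025) proved that a one-layer transformer has such a direction if its value matrix has a prescribed block structure. We remove that hypothesis. We analyze gradient flow on the full next-token loss of their model, from zero initialization, with positional embeddings and the RMSNorm temperature. With $N$ facts, memorization is complete by time $\log^3N$. The loss then stays on a plateau until time $N^2/(\log N)^{4+o(1)}$, and falls to within $o(1)$ of its global infimum in a window of length $O(N\log^2N)$. From then on, one fixed direction separates true from false contexts with margin $(\log N)^{-1+o(1)}$. The model recalls a second fact with probability tending to one after a true statement, and tending to zero after a false one. The exponents of both the emergence time and the margin are tight.

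## 1 Introduction

Linear probes on the hidden states of language models can often tell true assertions from false ones (Burns et al., 2022; Azaria and Mitchell, 2023; Marks and Tegmark, 2024). Ravfogel et al. (2025) proposed an explanation. If neighboring statements tend to share a truth value, then detecting a false statement helps to predict the next one. In a one-layer transformer, a subject and its correct attribute can partly cancel in the residual stream, and normalization turns the smaller norm into a linear feature.

Their separation theorem (their Theorem 2) is conditional: it assumes that training has reached a particular value matrix. Their Theorem 3 approximately produces the token blocks of that matrix by three large gradient steps, each on a chosen term of the loss. That theorem omits positional embeddings and uses unit inverse temperature, at which every token has probability $O(1/N)$. Two questions remain. Does training on the actual loss produce a truth direction? If so, why does it appear so long after memorization?

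We answer both for population gradient flow in the same toy model. We prove that a truth direction emerges, determine its emergence time and margin up to powers of $\log\log N$, and show that it persists forever. The delay is caused by normalization. After memorization the residual stream keeps growing, which slows the learning of the cancellation. Once the cancellation lowers the loss appreciably, the stream must be short again, and learning finishes quickly.

## 2 Related work

The model, the data and the cancellation mechanism are due to Ravfogel et al. (2025), whose hypothesis is related to the persona account of Joshi et al. (2024). We use their formula for the gradient through normalization, and their idea of reading the inverse norm off a constant component of the state. They observed the two training phases experimentally. We know of no earlier proof of these phases. Later studies of truth directions, such as Poulis et al. (2026), are empirical. Confidence regulation through normalization was documented by Gurnee et al. (2024) and Stolfo et al. (2024).

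Bietti et al. (2023), Nichani et al. (2025) and Vural et al. (2026) analyze how transformers learn associative memories. Wu et al. (2026) analyze training with layer normalization on a different task. That norm growth slows the training of scale-invariant weights is well known (Arora et al., 2019), and we use a version of this identity with a residual connection. Lyu et al. (2024) prove a sharp late transition caused by large initialization and weight decay. Neither is present here.

## 3 The Truth Co-occurrence Model

**Data format.** The subjects are $1,\dots,N$, the attributes are $N+1,\dots,2N$, and a bijection $g$ assigns each subject its correct attribute. An example is $z_{1:4}=(x,y,x',y')$, with $x,x'$ independent uniform subjects. With probability $\rho$ we set $y=g(x)$ and $y'=g(x')$. Otherwise $y,y'$ are independent uniform attributes.

A prefix is *true* if $y=g(x)$ and *false* otherwise. A prefix $(x,y,x')$ is *generic* if $x'\ne x$ and $g(x')\ne y$, which has probability $1-O(1/N)$. As in the proofs of Ravfogel et al., statements about the $x'$ token refer to generic prefixes. Training uses all prefixes.

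**Conventions.** We fix $\rho\in(0,1)$, take $N$ large and write $\ell=\log N$. Positive constants $c,C$, and those implicit in $O,\lesssim,\asymp$, may depend on $\rho$. All estimates, including $o(1)$ terms, are uniform in time.

## 4 Analysis of the Toy Model

**Setup.** Let $d=4N+3$. The embeddings $e_z$, positions $p_1,p_2,p_3$ and unembeddings $u_z$ form an orthonormal basis of $\mathbb R^d$. Let $U$ have rows $u_z^\top$, and let $\mathsf N(v)=v/\|v\|$. The prediction after a prefix of length $t$ is

$$\hat p=\operatorname{softmax}\Big(\beta\,U\,\mathsf N\Big(e_{z_t}+p_t+\frac1t\sum_{s\le t}W(e_{z_s}+p_s)\Big)\Big),\qquad \beta=\sqrt d. \tag{1}$$

The loss $L$ is the sum of the three population next-token cross-entropies. We study

$$\frac{dW}{d\tau}=-\nabla L(W),\qquad W(0)=0. \tag{2}$$

The solution exists for all $\tau\ge0$ (Theorem 3).

**Two loss levels.** Put $\kappa=\beta\sqrt{2/N}$ and $\Phi(s)=\log(1+e^{-\kappa s})$. Let

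$$G_\rho=\min_{\omega>0}\big[\rho\log(1+1/\omega)+(1-\rho)\log(1+2\omega)\big],$$

and let $\omega_\rho$ be the unique minimizer. The value $G_\rho$ exceeds the binary entropy $H_2(\rho)$. Define

$$L_{\rm opt}=(3-2\rho)(\ell+\Phi(1))+H_2(\rho),\qquad L_{\rm blind}=L_{\rm opt}+G_\rho. \tag{3}$$

For a small enough $c$ and a large enough $C$, set

$$\tau_-=\frac{cN^2}{\ell^4},\qquad \tau_+=\frac{CN^2(\log \ell)^2}{\ell^4},\qquad \eta=\frac{(\log\ell)^2}{\ell}.$$

**Sharpening and linear separation.** By symmetry, the probability assigned to $g(x')$ takes one value $\sigma_T$ on true generic prefixes and one value $\sigma_F$ on false ones.

**Theorem 1 (Sharpening).** *For all $\tau\ge\ell^3$ and all $x$, we have $\hat p(g(x)\mid x)=\rho+o(1)$. Moreover:*

1. *For $\ell^3\le\tau\le\tau_-$, we have $\sigma_T=\frac{\omega_\rho}{1+\omega_\rho}+o(1)$ and $\sigma_F=\frac{\omega_\rho}{1+2\omega_\rho}+o(1)$.*
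2. *For all $\tau\ge\tau_+$, we have $\sigma_T\ge1-C\eta$ and $\sigma_F\le C\eta$.*

The proof is in Appendix B.4. To state the main result, define the *margin* of a unit vector $a$ as

$$\tfrac12\Big(\min_{\rm true}\langle a,\cdot\rangle-\max_{\rm false}\langle a,\cdot\rangle\Big),$$

evaluated on the normalized states at the $x'$ token.

**Theorem 2 (Training produces a linear truth direction).** *Along the flow (2):*

1. *For $\tau\le\tau_-$, every unit vector has margin at most $C\ell^2/N$.*
2. *For all $\tau\ge\tau_+$, the fixed vector*
$$h=\frac1{\sqrt{2N}}\Big(\sum_yu_y-\sum_xu_x\Big)$$
*has margin at least $(1-o(1))\frac{\log\ell}{\ell}$, and no unit vector has margin above $C\frac{(\log\ell)^2}{\ell}$.*
3. *The normalized true and false states at the $y$ token are linearly separable for all $\tau$ outside a discrete set. Before normalization, they are never separable at either token.*

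The proof is in Appendix B.5. Item 3 gives the qualitative conclusion of Theorem 2 of Ravfogel et al. with no hypothesis on $W$. It also shows that bare separability holds almost immediately, so emergence has to be measured by the margin. Items 1 and 2 do this at the position where truth affects the prediction.

**Training dynamics.** The next result describes the loss curve.

**Theorem 3 (Plateau and abrupt transition).** *The flow (2) exists for all time, and $\inf_WL(W)\ge L_{\rm opt}-O(N^{-1/2})$. There is a time $\tau_*\in[\tau_-,\tau_+/2]$ such that*

$$L(W(\tau))=L_{\rm blind}+o(1)\quad\text{for }\ell^3\le\tau\le\tau_*,$$

$$L(W(\tau))\le L_{\rm opt}+C\eta\quad\text{for }\tau\ge\tau_*+CN\ell^2.$$

The proof is in Appendices B.1–B.3. Informally, the time scale arises as follows. Let $r$ be the length of the residual stream at $x'$, and let $S$ be about $\int r^{-2}d\tau$. The squared parameter norm grows like $S$, and calibration keeps it near $\ell^2r^2$. Hence $S\asymp\ell\sqrt\tau$ on the plateau. The cancelling blocks are amplified by a factor $\exp(\Theta(\ell S/N))$. They therefore matter when $S$ is about $N/\ell$, that is, when $\tau$ is about $N^2/\ell^4$.

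## 5 Discussion and Limitations

The margin produced by training tends to zero slowly, whereas Ravfogel et al. obtain a constant margin for specially balanced coefficients. This is a property of the trained model, as the upper bound in Theorem 2 shows. The relevant logits are near $\log N$, so a relative change in norm of order $\log\log N/\log N$ already switches recall on or off.

Our results concern population gradient flow with orthogonal embeddings and uniform attention. They do not cover stochastic gradients, learned attention or $\rho=1$, and we do not track the dependence of constants on $\rho$. They are asymptotic, and we report no experiments. The bounds on the emergence time differ by a factor $O((\log\log N)^2)$, and those on the margin by $O(\log\log N)$.

## 6 Conclusion

In the one-layer truth co-occurrence model, gradient flow on the language-modeling loss suffices to produce a linear truth encoding. Memorization takes polylogarithmic time. The encoding takes nearly quadratic time, lowers the loss abruptly, and brings the model within $o(1)$ of the best loss it can attain.

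# Appendix

## A Structure of the value matrix and the loss

### A.1 Symmetry

Write $j=g^{-1}(y)$. Let $\xi_i\in\mathbb R^N$ be the indicator of $i$ minus its mean, so that $\langle\xi_i,\xi_k\rangle=\mathbf 1\{i=k\}-1/N$. For $a\in\mathbb R^3$ put

$$a\otimes\xi=\sum_i\xi(i)\,(a_1e_i+a_2e_{g(i)}+a_3u_{g(i)}),\qquad \mathbf e=(1,0,0),\quad \mathbf f=(0,1,0).$$

Let $\mathcal I$ be the span of $p_1,p_2,p_3,\sum e_x,\sum e_y,\sum u_x,\sum u_y$.

The loss is invariant under conjugating $W$ by a relabeling of the $N$ facts. It is also invariant under permuting only the rows of $W$ indexed by subject unembeddings, because $x'$ is uniform and independent of $(x,y)$. These maps are isometries fixing $0$, so they fix $W(\tau)$.

A matrix commuting with all permutations is a combination of the identity and the all-ones matrix. Hence $W\mathcal I\subset\mathcal I$, and there are $A,B\in\mathbb R^3$ with

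$$W(\mathbf e\otimes\xi_i)=A\otimes\xi_i,\qquad W(\mathbf f\otimes\xi_i)=B\otimes\xi_i.$$

Let $q_t=p_t+\mathbb Ee_{z_t}$ and $M_t=tq_t+W(q_1+\dots+q_t)\in\mathcal I$. Let $w$ be $t$ times the argument of $\mathsf N$ in (1), and let $n=\|w\|$. Then

$$w=\begin{cases}M_1+(A+\mathbf e)\otimes\xi_x,&t=1,\\ M_2+A\otimes\xi_x+(B+2\mathbf f)\otimes\xi_j,&t=2,\\ M_3+A\otimes\xi_x+B\otimes\xi_j+(A+3\mathbf e)\otimes\xi_{x'},&t=3.\end{cases}\tag{4}$$

Denote the values of $n$ on length-one, true generic and false generic prefixes by $n_1,n_T,n_F$. By (4), $n_F^2-n_T^2=-2\langle A,B\rangle$. Put $r_t=(t^2+|M_t|^2)^{1/2}$. If $|A|,|B|\le1$, every prefix of length $t$ has $n^2=r_t^2+O(|A|+|B|+1/N)$.

Let $K$ be the Gram matrix of the three partial sums of the $q_t$, so $K_{st}=\min(s,t)+O(1/N)$. The flow is

$$\dot M_s=-\sum_tK_{st}\nabla_{M_t}L,\qquad (N-1)\dot A=-\nabla_AL,\qquad (N-1)\dot B=-\nabla_BL. \tag{5}$$

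Define

$$\|M\|^2=\sum_{s,t}(K^{-1})_{st}\langle M_s,M_t\rangle,\qquad R=\|M\|^2+(N-1)(|A|^2+|B|^2).$$

Equation (5) is gradient flow for this norm. Its speed $v$ satisfies $\dot L=-v^2$. Since $L(0)=3\log 2N$, Cauchy–Schwarz gives

$$R\lesssim1+\ell\tau. \tag{6}$$

### A.2 Gradients

Write $M_t=m_th+M_t^\perp$ with $M_t^\perp\perp h$. Put $\theta_1=\beta A_3$, $\theta_2=-\beta B_3$ and $\gamma=\beta^2/(N-1)\asymp1$. Up to a common shift, the logit vector $z$ equals $(m_t/n)\beta Uh+\zeta$. The first term favors attributes over subjects by $\kappa m_t/n$. The vector $\zeta$ vanishes on subjects. On attributes, indexed through $g$, it is

$$\zeta=(\theta_1\xi_x-\theta_2\xi_j+\theta_1\xi_{x'})/n, \tag{7}$$

where only tokens present in the prefix contribute. Both $z$ and $\zeta$ have norm at most $\beta$.

Let $\pi$ be the law of the next token given the prefix, and let $\mathbb E_t$ average over prefixes of length $t$. Let $P$ be the mass of $\hat p$ on the wrong token class: subjects for $t=1,3$ and attributes for $t=2$. Put $(\varsigma_1,\varsigma_2,\varsigma_3)=(1,-1,1)$.

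As in Lemma 1 of Ravfogel et al., the gradient of the cross-entropy in $w$ is $\frac\beta nU^\top(\hat p-\pi)+\lambda w$, where

$$n^2\lambda=\langle\pi-\hat p,z\rangle=\varsigma_t\kappa Pm_t/n+\langle\pi-\hat p,\zeta\rangle. \tag{8}$$

We call the contributions of these two gradient terms to the flow the *softmax force* and the *norm force*. Always $|n^2\lambda|\le2\beta$. Also, $n^2\lambda$ is the entropy of $\hat p$ minus the cross-entropy, so $\mathbb E_t|n^2\lambda|\lesssim\ell$ along the flow.

With $\Lambda_t=\mathbb E_t\lambda$ and $\varphi_t=\kappa\mathbb E_t[P/n]$, we get $\nabla_{M_t}L=\Lambda_tM_t-\varsigma_t\varphi_th$. Therefore

$$\Gamma_t:=\partial_{m_t}L=\Lambda_tm_t-\varsigma_t\varphi_t=\mathbb E_t\Big[\frac{m_t\langle\pi-\hat p,\zeta\rangle}{n^2}-\varsigma_t\kappa P\,\frac{n^2-m_t^2}{n^3}\Big], \tag{9}$$

$$\frac d{d\tau}\|M^\perp\|^2=-2\sum_t\Lambda_t|M_t^\perp|^2. \tag{10}$$

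We will also use

$$Y=-(K^{-1}m)_2=m_1-2m_2+m_3+O(|m|/N),\qquad \dot Y=\Gamma_2,\qquad Y(0)=0.$$

The first two coordinates of $A$ and $B$ feel only the norm force. The softmax force on $\theta_i$ is $\gamma\sum_t\mathbb E_t\langle\pi-\hat p,\partial_{\theta_i}\zeta\rangle$, with the derivative taken at fixed $n$. Since $\Pr(y'=y)=1/N$, the softmax force on $\theta_2$ is

$$\gamma\sum_{t=2,3}\Big(\mathbb E_t\frac{\hat p(y)}n+O\Big(\frac1{Nr_t}\Big)\Big) \tag{11}$$

whenever $n\asymp r_t$ on all prefixes. In that case the norm force on each $\theta_i$ is $O(\ell(|A|+|B|)/\sqrt N)$.

### A.3 The loss

The *background* of a prefix consists of all tokens except those among $g(x),y,g(x')$ that occur in (7). Let $b$ be its mass under $\hat p$, with values $b_T,b_F$ on generic prefixes. Let $\sigma_1=\hat p(g(x)\mid x)$. Let $\sigma'$ and $\sigma''$ be the mass of $y$ on true and false generic prefixes, respectively. Then

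$$\sigma_T+\sigma'+b_T=1,\qquad 2\sigma_F+\sigma''+b_F=1,$$

$$\sigma'=\sigma_Te^{-\theta_2/n_T},\qquad\sigma''\lesssim e^{-\theta_2/n_F}/N.$$

Define the odds $\omega_1=\sigma_1/(1-\sigma_1)$, $\omega_T=\sigma_T/b_T$ and $\omega_F=\sigma_F/b_F$.

**Lemma 1.** *For all parameters in (4) at which the loss is defined,*

$$L=L_{\rm opt}+\mathrm{KL}(\rho\|\sigma_1)+\mathcal C+\mathbb E_2[-\log b]+G+O(N^{-1/2}), \tag{12}$$

*where $\mathrm{KL}$ is the binary relative entropy and*

$$\mathcal C=(1-\rho)\big[\Phi(\tfrac{m_1}{n_1})+\Phi(\tfrac{m_3}{n_F})-2\Phi(1)\big]+\mathbb E_2\big[\Phi(-\tfrac{m_2}n)-\Phi(1)\big]\ge0,$$

$$G=-\rho\log\sigma_T-(1-\rho)\log b_F=\rho\log\big(1+\tfrac1{\omega_T}+\tfrac{\sigma'}{\sigma_T}\big)+(1-\rho)\log\big(1+2\omega_F+\tfrac{\sigma''}{b_F}\big). \tag{13}$$

*Each of the three odds satisfies, with its own $n$ and $t$,*

$$\log\omega=\theta_1/n-\ell-\Phi(m_t/n)+O(N^{-1/2}). \tag{14}$$

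*Moreover, $L(W)\ge L_{\rm opt}-O(N^{-1/2})$ for every $W$, symmetric or not.*

*Proof.* On attributes, $\zeta$ has sum zero, has norm at most $\beta$, and is constant off at most three entries. That constant is therefore $O(N^{-1/2})$. So a background attribute has negative log-probability

$$\ell+\Phi(m_t/n)-\log b+O(N^{-1/2}).$$

The same holds for a subject, with $-m_t$ in place of $m_t$. This gives (14). Every token has loss $O(\beta)$, so events of probability $O(1/N)$ contribute $O(N^{-1/2})$ to $L$. Summing over the remaining cases gives (12).

For arbitrary $W$, the logits lie in the ball of radius $\beta$, and cross-entropy is convex in them. Averaging the logits over permutations that preserve $\pi$ and the two token classes increases neither their norm nor the loss. If $\pi$ is uniform on a class, the loss is thus at least $\ell+\Phi(1)$. This covers $t=2$ and the false prefixes at $t=3$. At $t=1$, the calculation above applies to the averaged logits and gives at least $H_2(\rho)+(1-\rho)(\ell+\Phi(1))-O(N^{-1/2})$. Adding these bounds finishes the proof. ∎

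## B Theoretical analysis

### B.1 Training dynamics: memorization

**Lemma 2.** *Fix $C_*\ge10$. For large $N$, the flow exists up to a time $\tau_1\lesssim\ell^2$, and $|A|+|B|\lesssim\ell/\sqrt N$ on $[0,\tau_1]$. At time $\tau_1$:*

- *$\theta_1=C_*\ell$ and $0\le\theta_2\lesssim\log\ell$;*
- *$\varsigma_tm_t\ge2$ for all $t$, $\|M\|^2\lesssim\ell$ and $\|M^\perp\|\le e^{-c\sqrt\ell}$;*
- *$A_1,A_2,B_1,B_2=O(\ell^3/N)$;*
- *$L\le L_{\rm blind}+C'C_*^{-2}+o(1)$.*

*The constant $C'$ is independent of $C_*$. The other constants may depend on it.*

*Proof.* We work while $\tau\le\ell^3$ and $\theta_1/r_2\le\ell/2$. Neither bound will be reached. Call an error *negligible* if it is $O(\ell^CN^{-1/2})$.

By (6), $M$ and $\theta$ are $O(\ell^2)$, while $A$, $B$ and all differences $n-r_t$ are negligible. In particular the flow exists. By (11), the negative part of $\theta_2$ is negligible. So are $\sigma''$, the non-background mass at $t=2$, and the contribution of non-generic prefixes.

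Within this proof, put $k=e^{-\theta_2/r_3}$ and $\omega_t=\exp(\theta_1/r_t-\ell-\Phi(m_t/r_t))$, and define

$$s_1=\frac{\omega_1}{1+\omega_1},\qquad s_2=0,\qquad s_3=\rho\frac{(1+k)\omega_3}{1+(1+k)\omega_3}+(1-\rho)\frac{2\omega_3}{1+2\omega_3},$$

$$\sigma'=\frac{k\omega_3}{1+(1+k)\omega_3},\qquad P_t=\frac{1-s_t}{1+e^{\varsigma_t\kappa m_t/r_t}},$$

$$J_1=\theta_1(\rho-s_1),\qquad J_2=0,\qquad J_3=\theta_1(\rho-s_3)+\rho\theta_2\sigma'.$$

Note that $k$, $\theta_2k/r_3$ and $\theta_2^2k/r_3^2$ are bounded. Up to negligible errors, Appendix A.2 gives

$$\Lambda_t=\frac{\varsigma_t\kappa P_tm_t+J_t}{r_t^3},\quad \varphi_t=\frac{\kappa P_t}{r_t},\quad\dot\theta_1=\gamma\sum_{t=1,3}\frac{\rho-s_t}{r_t},\quad\dot\theta_2=\frac{\gamma\rho\sigma'}{r_3}. \tag{15}$$

**Step 1: up to the time $\tau_0$ at which $\theta_1=\ell/2$.** Here $s_1,s_3,\sigma'$ are negligible, so $\theta_1$ increases. Up to negligible errors,

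$$\tfrac12\frac d{d\tau}\|M\|^2=\sum_t\frac{\varsigma_t\kappa P_tm_tt^2-J_t|M_t|^2}{r_t^3}\le C\min(1,\theta_1^{-1})+Cr_2^{-2}.$$

For $\tau\ge1$, this first gives $\|M\|\lesssim\sqrt\tau$, and hence $\theta_1\gtrsim\sqrt\tau$. Next, $\dot Y=\Gamma_2\gtrsim r_2^{-3}$, so $\int r_2^{-3}\lesssim\|M\|$. Hölder's inequality yields

$$\|M\|^2\lesssim\sqrt\tau+\|M\|^{2/3}\tau^{1/3}.$$

Thus $\|M\|\lesssim\tau^{1/4}$. It follows that $\theta_1\gtrsim\tau^{3/4}$ and $Y\gtrsim\tau^{1/4}$.

Let $K_0=\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$, and let $V$ be the quadratic form of $K_0^{-1}$ at $(M_1,M_3)$. This pair has velocity $-K_0(\rho\theta_1M_t/r_t^3)_{t=1,3}+O(1)$. Hence

$$\dot V\le-c\,\theta_1\min(V,V^{-1/2})+C\sqrt V.$$

Since $V\lesssim\sqrt\tau$, the right side is at most $-c\sqrt\tau$ when $V\ge1$ and $\tau\ge C$. So $V\le1$ after a bounded time. Then $\theta_1\asymp\tau$, and the same inequality gives $\sqrt V\lesssim1/\tau$.

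Consequently $\tau_0\asymp\ell$. For $\tau\ge C$ we have $-m_2\asymp r_2\asymp\tau^{1/4}$, and all $\Lambda_t\gtrsim\tau^{-1/2}$. By (10), $\|M^\perp\|\lesssim e^{-c\sqrt\tau}$.

On $[\tau_0/2,\tau_0]$ we have $\Gamma_2=o(1)$ and, for $t=1,3$,

$$\Gamma_t=\frac{\rho\theta_1}{t^3}(m_t-m_t^*)+o(1),\qquad m_t^*=\frac{\kappa t^2}{2\rho\theta_1},\qquad \dot m_t^*=o(1).$$

The $K_0^{-1}$-norm $Z$ of $(m_t-m_t^*)_{t=1,3}$ therefore satisfies $\dot Z\le-c\ell Z+o(1)$. So $Z(\tau_0)=o(1/\ell)$. At time $\tau_0$ we conclude that $m_1,m_3>0$ and $\Gamma_1,\Gamma_3=o(1)$.

**Step 2: up to the time $\tau_1$ at which $\theta_1=C_*\ell$.** While $\|M^\perp\|\le e^{-c\sqrt\ell}$, setting $M^\perp=0$ in (15) causes errors smaller than every power of $1/\ell$. We do so, and put $\hat\Gamma_t=(m_tJ_t-\kappa P_tt^2)/r_t^3$. For a small constant $\nu>0$, we show that the following conditions, for $t=1,3$, persist:

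$$\theta_1>\tfrac\ell4,\quad m_t>0,\quad r_t<2C_*,\quad s_t<\tfrac{1+\rho}2,\quad|\hat\Gamma_1|<2\nu,\quad|\hat\Gamma_3|<\nu. \tag{16}$$

They hold at $\tau_0$. While they hold, $\dot Y\asymp r_2^{-3}$ keeps $-m_2\asymp\tau^{1/4}$, so $\Gamma_2=o(1)$ and $\theta_1/r_2=o(\ell)$. Also $P_t\gtrsim1$, so for small $\nu$,

$$m_tJ_t\asymp1\qquad(t=1,3).$$

This has the following consequences.

- We have $1\lesssim J_t\lesssim\ell$, so $m_t\gtrsim1/\ell$ and $s_t\le\rho+O(1/\ell)$.
- All $\Lambda_t$ are positive, so $\|M^\perp\|$ does not increase.
- If $r_t=2C_*$, then $s_t=o(1)$ and $m_tJ_t\asymp\ell$, which is impossible.
- By (15), $\theta_2\lesssim\log\ell$ and $\frac d{d\tau}(\theta_1^2+\theta_2^2)=2\gamma(J_1/r_1+J_3/r_3)+o(1)\gtrsim1$. So $\theta_1>\ell/3$, and this step lasts $O(\ell^2)$.

It remains to preserve the last two conditions of (16). Drop the index $t$, and let $s'=\partial s/\partial\log\omega\in(0,1]$. We have $\partial_m\log\omega=-\theta_1m/r^3+O(1)$, while $\partial_{\theta_1}\log\omega$ and the first derivatives of $k$ are bounded. Therefore

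$$\partial_mJ=\theta_1^2ms'/r^3+O(\ell),\qquad\partial_mP=O(1+\ell m),\qquad\partial_{\theta_i}J=O(\ell),\qquad\partial_{\theta_i}P=O(1).$$

It follows that

$$\partial_m\hat\Gamma=\frac J{r^3}+\frac{\theta_1^2m^2s'}{r^6}+O(1+\ell m),\qquad\partial_{\theta_i}\hat\Gamma=O(1+\ell m).$$

If $m\le\ell^{-2/3}$, then $J\gtrsim\ell^{2/3}$. Otherwise $J\lesssim\ell^{2/3}$, so $s=\rho+o(1)$ and $s'\gtrsim1$. In both cases,

$$\partial_m\hat\Gamma\gtrsim\ell^{1/3}(1+\ell m). \tag{17}$$

Now $\dot m_1=-\hat\Gamma_1-\hat\Gamma_3+o(1)$ and $\dot m_3=-\hat\Gamma_1-3\hat\Gamma_3+o(1)$. On the face $\hat\Gamma_1=\pm2\nu$ we get $\pm\dot m_1\le-\nu/2$. On the face $\hat\Gamma_3=\pm\nu$ we get $\pm\dot m_3\le-\nu/2$. Since $\dot\theta_i=O(1)$, inequality (17) shows that the flow points strictly inward on each face. So (16) persists.

**Step 3: the state at $\tau_1$.** While $\theta_1\ge C_*\ell/2$, the bound on $s_t$ gives $r_t\ge\theta_1/(\ell+C)\ge4$ for $t=1,3$. Hence $m_t\ge2$, $J_t\asymp1$ and $s_t=\rho+O(1/\ell)$. This period lasts at least $c\ell$, and during it $\dot\theta_2\ge ce^{-\theta_2}$ up to a negligible error. So $k=o(1)$ at $\tau_1$.

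For $k=0$, the equation $s_3=\rho$ is the first-order condition defining $\omega_\rho$. In (12) we thus have $G=G_\rho+o(1)$ and $\mathcal C\le C'C_*^{-2}+o(1)$, and the other excess terms are $o(1)$. Finally, $A_1,A_2,B_1,B_2$ move at speed $O(\ell/N)$, which gives the remaining bounds. ∎

### B.2 Training dynamics: the plateau and its end

Choose $\eta_0\in(0,1)$ so small that $\mathcal C\le4\eta_0$ forces $\varsigma_tm_t/n\ge0.9$ on some prefix of each length. Fix $C_*$ so that $L\le L_{\rm blind}+\eta_0$ at time $\tau_1$. By Lemma 1,

$$\int_{\tau_1}^\tau v^2\lesssim1.$$

We will choose a small $\delta<1/4$, and then a much smaller $\delta_0$. Let $\tau_2$ be the first time after $\tau_1$ at which one of the following fails:

$$\varsigma_tm_t>\delta\quad(t=1,2,3),\qquad\|M^\perp\|<1/\ell,\qquad R<\delta_0^2(N-1). \tag{18}$$

Throughout this subsection, $\tau\in[\tau_1,\tau_2]$. In this range $|A|,|B|\le\delta_0$ and $n^2=r_t^2+O(\delta_0)$, so the flow exists. Write $r=r_3$.

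**Consequences of the loss bound.** The constants in this paragraph depend only on $\rho$. By (12), the quantities $\sigma_1$, $1-\sigma_1$, $\sigma_T$, $b_F$ and the background masses at $t=2$ are all $\gtrsim1$. Hence $P\gtrsim1$ on prefixes of length one or two and on false generic prefixes. It follows that $\varphi_t\asymp1/r_t$. Also $\theta_2\ge-Cr$, since $\sigma'\le1$.

By (14), we have $\theta_1/n_1=\ell+O(1)$, $\theta_1/n_T\ge\ell-C$ and $\theta_1/n_F\le\ell+C$. Therefore

$$r_t^2=(1+O(1/\ell))\,\theta_1^2/\ell^2+O(\delta_0)\qquad(t=1,3). \tag{19}$$

In particular, $r_1\asymp r\asymp\theta_1/\ell$. The logit gap $\Delta=\theta_1/n_T-\theta_1/n_F$ satisfies

$$\Delta\ge-C,\qquad|\Delta|\lesssim\frac{\ell R}{Nr^2},\qquad\log\frac{\omega_T}{\omega_F}=(1+O(1/\ell))\Delta+O(N^{-1/2}). \tag{20}$$

Equations (12) and (13) now give

$$L\ge L_{\rm blind}+\mathcal C-2|\Delta|-O(N^{-1/2}). \tag{21}$$

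By (7), up to errors $O(N^{-1/2})$,

$$\langle\pi-\hat p,\zeta\rangle=\begin{cases}(\rho-\sigma_1)\theta_1/n_1&\text{at }t=1,\\ b_T\theta_1/n_T+\sigma'\theta_2/n_T&\text{on true generic prefixes},\\-2\sigma_F\theta_1/n_F&\text{on false generic prefixes}.\end{cases} \tag{22}$$

Put $\psi(s)=s\log(e/s)$, which is increasing and at most $1$ on $[0,1]$. Since $\sigma'\le e^{-\theta_2/n_T}$, we have $-C\le\sigma'\theta_2/n_T\le\psi(\sigma')$.

**Equations of motion.** From now on, constants may depend on $\delta$. Those in (23)–(26) do not depend on $\delta_0$. Put $\Xi=r^{-2}+r_2^{-2}+v^2$.

By (9), $\Lambda_t=(\varphi_t+\varsigma_t\Gamma_t)/|m_t|$. Here $|m_t|\asymp r_t$ and $|\Gamma_t|\lesssim v$. Young's inequality gives

$$cr_t^{-2}-Cv^2\le\Lambda_t\le Cr_t^{-2}+Cv^2. \tag{23}$$

At $t=2$ we have $\langle\pi,\zeta\rangle=0$. We also have $\langle\hat p,\zeta\rangle\ge0$, because $\zeta$ is centered and $\hat p$ is proportional to $e^\zeta$ on attributes. By (8), $\lambda\le Cr_2^{-2}$ on these prefixes, so (23) gives $\mathbb E_2|\lambda|\lesssim\Xi$. By (9), $\Gamma_2\gtrsim r_2^{-3}$.

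Put $\mu_2=\mathbb E_2[\lambda\langle\xi_x,\xi_j\rangle]=O(\Xi)$ and $\mu=\mathbb E_3[\lambda\langle\xi_x,\xi_j\rangle]$. Since $|n^2\lambda|\le2\beta$, non-generic prefixes and the terms $-1/N$ in the inner products contribute $O(N^{-1/2}r^{-2})$ to such averages at $t=3$. So (22) gives

$$c\ell b_T-C\le r^2\mu\le C\ell. \tag{24}$$

Differentiating $n^2/2$ in (4) gives the norm forces:

$$\begin{aligned}(N-1)\dot A\big|_{\rm norm}&=-(\Lambda_1+3\Lambda_3)\mathbf e-2\mu_2\mathbf f-\mu B+O(\delta_0\Xi),\\(N-1)\dot B\big|_{\rm norm}&=-2\Lambda_2\mathbf f-\mu A+O(\delta_0\Xi).\end{aligned} \tag{25}$$

The loss is unchanged if $M,A,B,\mathbf e,\mathbf f$ are scaled together in (4). By Euler's identity, $\dot R/2$ is the derivative of $L$ under scaling $\mathbf e,\mathbf f$ alone. These vectors affect only the norms, so $\dot R/2=\Lambda_1+4\Lambda_2+9\Lambda_3+O(\delta_0\Xi)$. For small $\delta_0$,

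$$c(r^{-2}+r_2^{-2})-Cv^2\le\dot R\le C\,\Xi. \tag{26}$$

In particular, $R(s)\le R(\tau)+C$ for $s\le\tau$. We measure progress by the clock

$$S(\tau)=\ell^2+\int_{\tau_1}^\tau r^{-2}.$$

**Lemma 3.** *We have $R\asymp S$, $\|M\|^2=o(S)$, $\int_{\tau_1}^\tau r_2^{-2}=o(S)$ and $\tau\lesssim S^2/\ell^2$. If $|\Delta|\ge\eta_0$, then $r\le\ell$ and $r_2\ge N^{1/6}$.*

*Proof.* Put $S_2=\int_{\tau_1}^\tau r_2^{-2}$. Since $R(\tau_1)\asymp\ell^2$, (26) gives $R\asymp S+S_2$. The signs in (18) give $Y\asymp r+r_2\asymp\|M\|$. Thus $\frac d{d\tau}Y^2\gtrsim r_2^{-2}$, and $S_2\lesssim Y^2$.

Fix $\epsilon>0$. We claim that $Y^2<\epsilon(S+S_2)$ for large $N$. This holds at $\tau_1$, where $Y^2\lesssim\ell$. Suppose equality occurs for a first time. By (19), $r^2\lesssim R/\ell^2$, so $r_2^2\asymp Y^2\gtrsim\epsilon R$. All logits at $t=2$ are then $O_\epsilon(1)$, and $\langle\hat p,\zeta\rangle=O_\epsilon(1/N)$. By (9),

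$$\tfrac d{d\tau}Y^2\lesssim_\epsilon r_2^{-2}+N^{-1}\lesssim_\epsilon 1/R,\qquad\text{whereas}\qquad\epsilon\dot S\gtrsim\epsilon\ell^2/R.$$

This is a contradiction. Since $\epsilon$ was arbitrary, the first three assertions follow. The fourth follows from $\dot S\gtrsim\ell^2/S$.

If $|\Delta|\ge\eta_0$, then (20) gives $r^2\lesssim\ell$ and $R\gtrsim N/\ell$. By (6), $\tau\gtrsim N/\ell^2$. Since $\dot Y\gtrsim Y^{-3}$, we get $Y\ge N^{1/5}$, and so $r_2\ge N^{1/6}$. ∎

The next lemma shows that $\theta_1$ is pushed upward when the stream at $x'$ is too short.

**Lemma 4.** *Suppose $|\Delta|\ge\eta_0$, and put $\chi=\min(b_T,\sigma_F)$. Then $\sigma'\lesssim rv+N^{-1/3}$ and*

$$\theta_1\dot\theta_1\ge\frac{c_0}{rm_3}-C_0\big(\psi(\chi)+\psi(\sigma')\big)-Crv-N^{-1/8}, \tag{27}$$

*where $c_0,C_0$ depend only on $\rho$.*

*Proof.* By Lemma 3, $r\le\ell$, $\theta_1\lesssim\ell^2$ and $r_2\ge N^{1/6}$. The bound on $\sigma'$ follows from (11) and $|\dot\theta_2|\lesssim v$. Put

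$$X_1=(\rho-\sigma_1)\frac{\theta_1}{n_1},\qquad X_T=\rho b_T\frac{\theta_1}{n_T},\qquad X_F=2(1-\rho)\sigma_F\frac{\theta_1}{n_F}.$$

The position $t=2$, the non-generic prefixes and the norm force together contribute $O(\ell^2N^{-1/6})$ to $\theta_1\dot\theta_1$. Thus

$$\theta_1\dot\theta_1/\gamma=X_1+X_T-X_F+O(\ell^2N^{-1/6}).$$

Equations (9) and (22) at $t=1$ give $X_1\ge-Crv-O(N^{-1/2})$. At $t=3$, divide (9) by $m_3$. Using $P\gtrsim1$ and $n^2-m_3^2\gtrsim1$ on false generic prefixes, we get

$$Q:=\frac{X_T}{n_T^2}-\frac{X_F}{n_F^2}\ge\frac1{r^2}\Big(\frac{c_0}{rm_3}-C_0\psi(\sigma')-Crv-O(N^{-1/2})\Big).$$

We have the two identities

$$X_T-X_F=n_F^2Q-X_T\Big(\frac{n_F^2}{n_T^2}-1\Big)=n_T^2Q-X_F\Big(1-\frac{n_T^2}{n_F^2}\Big).$$

Both parentheses are $O(|\Delta|/\ell)$, while $X_T\lesssim\ell b_T$ and $X_F\lesssim\ell\sigma_F$. So one of the two subtracted terms is $O(\chi|\Delta|)$. Finally, $\omega_T/\omega_F\le\chi^{-2}$, so (20) gives $|\Delta|\lesssim\log(e/\chi)$. The constants in these last estimates depend only on $\rho$. Adjusting $c_0,C_0$ proves (27). ∎

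**Lemma 5.** *For suitable $\delta,\delta_0$, the time $\tau_2$ is finite and $S(\tau_2)\asymp N$.*

*Proof.* Finiteness follows from Lemma 3. We show that the first two conditions of (18) cannot fail. By (10) and (23),

$$\|M^\perp(\tau)\|\le e^{C\int v^2}\|M^\perp(\tau_1)\|\lesssim e^{-c\sqrt\ell}.$$

Suppose that $\varsigma_tm_t\le2\delta$ at some time. If $|\Delta|\le\eta_0$, then (21) gives $\mathcal C\le4\eta_0$. Since $n^2\ge m_t^2+0.8$, the choice of $\eta_0$ would give $\varsigma_tm_t\ge1$. Hence $|\Delta|>\eta_0$. Lemma 3 then excludes $t=2$. Equation (19) and $r\ge3$ exclude $t=1$.

If $m_3$ reaches $\delta$, there is an interval on which it passes from $2\delta$ to $\delta$ and stays between these values. On this interval $r\le4$ and Lemma 4 applies. Choose $\delta$ so that $c_0/(8\delta)\ge2C_0+2$. Then

$$\theta_1\dot\theta_1\ge1-Cv\ge-C^2v^2.$$

So $\theta_1^2$ decreases by at most a constant over the interval. By (19), $r^2$ decreases by at most $O(\delta_0)+o(1)$. But $r^2=9+|M_3|^2$ decreases by $3\delta^2+o(1)$. This is a contradiction once $\delta_0\ll\delta^2$.

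Hence $R(\tau_2)=\delta_0^2(N-1)$, and Lemma 3 gives $S(\tau_2)\asymp N$. ∎

We now bound the length of the plateau from below.

**Lemma 6.** *We have $\tau_-<\tau_2$, and $R/r^2\lesssim\ell^2$ on $[\tau_1,\tau_-]$.*

*Proof.* Work while $S\le c_1N/\ell$, for a small constant $c_1$. By Lemma 5, this period ends before $\tau_2$. We have $\int\Xi\lesssim S$ and $|A|+|B|\lesssim\sqrt{S/N}$. By (24) and (25), the total displacement of any coordinate of $\sqrt N(A,B)$ caused by norm forces is at most

$$\frac{CS}{\sqrt N}\Big(1+\ell\sqrt{S/N}\Big)\le(Cc_1+o(1))\sqrt S.$$

Together with Lemmas 2 and 3, this gives, for small $c_1$,

$$\theta_1^2+\theta_2^2\ge0.9\,\gamma R.$$

If $\theta_2\le\theta_1$, then $|\theta_2|\le\theta_1$, because $\theta_2\ge-Cr$. In that case $\theta_1^2\gtrsim R$.

Otherwise, let $s$ be the last earlier time at which $\theta_2=\theta_1$. It exists by Lemma 2, and $\theta_2(s)^2\le\gamma(R(\tau)+C)/2$. On $[s,\tau]$, the logit of $y$ is at most that of a background attribute, on all prefixes of length two and all generic ones. So $\mathbb E_t\hat p(y)\lesssim1/N$ for $t=2,3$.

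By (11), the softmax force on $\theta_2$ is then $O(\sqrt S\,\Xi/N)$. Its integral is $O(S^{3/2}/N)=o(\sqrt S)$. Adding the displacement caused by the norm force gives $\theta_2(\tau)^2\le0.6\,\gamma R$ for small $c_1$. Again $\theta_1^2\gtrsim R$.

By (19), $r^2\gtrsim R/\ell^2$. Thus $\dot S\lesssim\ell^2/S$, and $S^2\lesssim\ell^4+\ell^2\tau$. The condition $S\le c_1N/\ell$ therefore holds until time $cN^2/\ell^4$. ∎

For the upper bound, we use that errors on true prefixes drive an exponential instability.

**Lemma 7.** *We have $\int_{\tau_1}^{\tau_2}b_T\,dS\lesssim N\log\ell/\ell$.*

*Proof.* Let $D=B_1-A_1$ and $\mu_+=\max(\mu,0)$. By (23)–(25), for small $\delta_0$,

$$(N-1)\dot D=\mu_+D+f,\qquad f\ge2cr^{-2}-Cr_2^{-2}-Cv^2.$$

By Lemma 3, $\int_{\tau_1}^\tau(f-c\dot S)\ge-C\ell^2$ for all $\tau$. Put $I(\tau)=\int_{\tau_1}^\tau\mu_+/(N-1)$. The weight $e^{-I}$ decreases from $1$, so integration by parts gives $\int e^{-I}(f-c\dot S)\ge-C\ell^2$.

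By (24), $I\le C\ell S/N$. By Lemma 2, $N|D(\tau_1)|\lesssim\ell^3$. Hence

$$(N-1)D(\tau_2)e^{-I(\tau_2)}\ge c\int_{\ell^2}^{S(\tau_2)}e^{-C\ell s/N}ds-C\ell^3\gtrsim N/\ell.$$

Since $|D|\le2\delta_0$, we get $I(\tau_2)\le\log\ell+C$. Thus $\int r^2\mu_+\,dS\lesssim N\log\ell$. The lower bound in (24) and $S(\tau_2)\lesssim N$ finish the proof. ∎

**Lemma 8.** *There are constants $C_1,\epsilon_0$ with the following property. For each $\epsilon\in[C_1\log\ell/\ell,\epsilon_0]$, some time in $[\tau_1,\tau_2]$ satisfies*

$$S\lesssim\frac{N\log\ell}{\epsilon\ell}\qquad\text{and}\qquad L\le L_{\rm opt}+C\psi(\epsilon).$$

*Proof.* Let $S_\epsilon=C_2N\log\ell/(\epsilon\ell)$, with $C_2$ large. For large $C_1$, Lemma 5 gives $S_\epsilon\le S(\tau_2)$. Apply Markov's inequality to Lemma 7 and to $\int r^2v^2\,dS=\int v^2d\tau\lesssim1$. This gives a time at which

$$S\le S_\epsilon,\qquad b_T\le\epsilon,\qquad r^2v^2\lesssim1/S_\epsilon\lesssim\ell/N.$$

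At that time, (23) gives $\Lambda_1,\Lambda_3=O(r^{-2})$. By (8) and (22),

$$\sigma_1=\rho+O(1/\ell),\qquad\sigma_F\lesssim b_T+1/\ell\lesssim\epsilon.$$

So $\omega_T/\omega_F\gtrsim\epsilon^{-2}$, and $\Delta\ge1$ if $\epsilon_0$ is small. Lemmas 3 and 4 now give $r_2\ge N^{1/6}$ and $\sigma'\lesssim N^{-1/3}$. Since $|\theta_1\dot\theta_1|\lesssim\ell rv$ and $m_3\le r$, inequality (27) gives $r^{-2}\lesssim\psi(\epsilon)$.

We can now bound each term of (12):

- $\mathrm{KL}(\rho\|\sigma_1)\lesssim\ell^{-2}$.
- $\mathcal C\lesssim r^{-2}+r_2^{-2}\lesssim\psi(\epsilon)$.
- $G\lesssim b_T+\sigma'+\sigma_F+\sigma''\lesssim\epsilon$.
- At $t=2$, no attribute logit exceeds the background attribute logit by more than $O(\ell^2N^{-1/6})$. So $\mathbb E_2[-\log b]\lesssim1/N$. ∎

### B.3 Proof of Theorem 3

The lower bound on $\inf L$ is part of Lemma 1. Let $\tau_*$ be the first time after $\tau_1$ at which $L\le L_{\rm blind}-1/\ell$.

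**Location of the transition.** On $[\tau_1,\tau_-]$, Lemma 6 and (20) give $|\Delta|\lesssim\ell^3/N$. By (21), $\tau_*>\tau_-$.

Apply Lemma 8 with a constant $\epsilon$ so small that $C\psi(\epsilon)<G_\rho/2$. It gives $\tau_*\le\tau_2$ and $S(\tau_*)\lesssim N\log\ell/\ell$. By Lemma 3, $\tau_*\lesssim N^2(\log\ell)^2/\ell^4$.

**The plateau.** Lemma 2 holds for every fixed $C_*$, and $L$ is nonincreasing. Hence $L\le L_{\rm blind}+o(1)$ for $\tau\ge\ell^3$. The matching lower bound up to $\tau_*$ holds by definition.

**Width of the transition.** On $[\tau_*,\tau_2]$, (21) gives $|\Delta|\gtrsim1/\ell$. By (20), $r^2\lesssim\ell^2$, and so $\dot S\gtrsim\ell^{-2}$. Since $S\lesssim N$, we get $\tau_2\le\tau_*+CN\ell^2$. Lemma 8 with $\epsilon=C_1\log\ell/\ell$ gives $L\le L_{\rm opt}+C\eta$ from time $\tau_2$ on.

**Later times.** Lemma 1 does not require (18). For $\tau\ge\tau_2$, as long as the flow exists, it gives

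$$\mathrm{KL}(\rho\|\sigma_1)+\mathcal C+(1-\sigma_T)+(1-b_F)\lesssim\eta. \tag{28}$$

Thus $\omega_T\gtrsim1/\eta$ and $\omega_F\lesssim\eta$. Using (14), and $\Phi'\le-c$ on $[-1,1]$, we obtain

$$\frac{\theta_1}{n_T}\ge\ell+\log\frac1\eta-C,\qquad\frac{\theta_1}{n_F}\le\ell-\log\frac1\eta+C,\qquad\frac{m_3}{n_F}\ge1-C\eta. \tag{29}$$

It remains to keep all norms away from zero. By (4), $n_F^2\gtrsim|A|^2+|A+3\mathbf e|^2\gtrsim1$. So $m_3\gtrsim1$, and every prefix of length three has $n\ge m_3\gtrsim1$. Then $\theta_1\gtrsim\ell$ by (29), and $n_1\asymp\theta_1/\ell\gtrsim1$. A false prefix of length two has $n\gtrsim|A|\ge\theta_1/\beta$. By (28), $|m_2|\gtrsim1/\beta$, which bounds every norm at $t=2$ from below. Together with (6), this proves global existence. ∎

### B.4 Proof of Theorem 1

For $\tau\ge\tau_+\ge\tau_2$, item 2 follows from (28).

For $\ell^3\le\tau\le\tau_-$, we have $\Delta=o(1)$ and $L\le L_{\rm blind}+o(1)$. By (13) and (20), $G\ge G_\rho-o(1)$. So (12) forces $G=G_\rho+o(1)$ and $\sigma_1=\rho+o(1)$. The function defining $G_\rho$ is strictly convex and coercive in $\log\omega$. Hence $\omega_T,\omega_F=\omega_\rho+o(1)$ and $\sigma',\sigma''=o(1)$, which gives item 1.

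We have shown that $\sigma_1=\rho+o(1)$ on $[\ell^3,\tau_-]$, and (28) gives the same after $\tau_2$. To cover $[\tau_-,\tau_2]$, put

$$a=\theta_1/n_1-\ell-\Phi(m_1/n_1)-\log\tfrac\rho{1-\rho}.$$

By (14), $a$ is the log-odds error of $\sigma_1$ up to $O(N^{-1/2})$. So $a$ is bounded, and $a(\tau_-)=o(1)$.

Fix $\epsilon>0$. When $|a|\ge\epsilon$, equations (9) and (22) give $|\Gamma_1|\gtrsim\epsilon\ell/r$, and hence $v\gtrsim\epsilon\ell/r$. Suppose $|a|$ passes from $\epsilon$ to $2\epsilon$ on an interval, staying between these values. On this interval,

$$\int\frac vr\,d\tau\lesssim\frac1{\epsilon\ell}\int v^2d\tau,\qquad |\dot a|\lesssim\frac{\ell v}r. \tag{30}$$

So such an excursion requires the loss to fall by at least $c\epsilon^2$ while $rv\gtrsim\epsilon\ell$. We rule this out by showing that $rv=o(\ell)$ throughout $[\tau_-,\tau_2]$.

Let $\dot w,\dot z$ denote derivatives along the flow, and let $z''$ be the second derivative of $z$ along the straight line with the current parameter velocity. Since $w$ is affine in the parameters and cross-entropy is convex in $z$,

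$$\tfrac12\frac d{d\tau}v^2\le-\sum_t\mathbb E_t\langle\hat p-\pi,z''\rangle,\qquad z''=-\frac{2\dot n}n\dot z-\frac{n''}nz.$$

Here $|\dot n|\le\|\dot w\|\lesssim v$ and $0\le n''\lesssim v^2/n$. Also $\dot z=\beta U\dot w/n-z\dot n/n$, and $\|\beta U\dot w\|_\infty\lesssim v$. Therefore

$$|\langle\hat p-\pi,z''\rangle|\lesssim(1+|n^2\lambda|)\,v^2/n^2,\qquad \frac d{d\tau}v^2\le C\ell\,(r^{-2}+r_2^{-2})\,v^2. \tag{31}$$

On $[\tau_-/2,\tau_2]$ we have $r_2\gtrsim r$ or $r_2\ge N^{1/6}$, because $r+r_2\asymp Y\gtrsim\tau^{1/4}$. To avoid comparing the two scales further, bound the $t=2$ term of (31) using $\mathbb E_2|\lambda|\lesssim r_2^{-2}+v^2$. This gives

$$\frac d{d\tau}v^2\le C(\ell r^{-2}+r_2^{-2}+v^2)\,v^2.$$

Put $Z=r^2v^2$. Since $|\dot r|\lesssim v$, Young's inequality gives

$$\dot Z\le C\ell v^2+Cv^2Z+C\,\frac{r^2}{r_2^2}\,v^2. \tag{32}$$

We check that $r^2/r_2^2=o(\ell^2)$ on this time interval. Since $\dot Y=\Gamma_2>0$ and $Y=m_1+2|m_2|+m_3+O(Y/N)$, it suffices to show $r=o(Y)$. We have $Y\gtrsim\tau_-^{1/4}\asymp\sqrt N/\ell$. After $\tau_*$ we have $r\lesssim\ell$. Before $\tau_*$ we have $r^2\lesssim S/\ell^2\lesssim N\log\ell/\ell^3$. So $r=o(Y)$ in both cases, and in fact $r\le r_2$.

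Thus (32) becomes $\dot Z\le C(\ell+Z)v^2$. On $[\tau_-/2,\tau_-]$ we have $r^2\le N$ and $\int v^2\lesssim1$, so $Z\le1$ at some time in that interval. Grönwall's inequality and $\int v^2\lesssim1$ give $Z\lesssim\ell$ up to time $\tau_2$. Hence $rv\lesssim\sqrt\ell=o(\ell)$ on $[\tau_-,\tau_2]$. This excludes $|a|\ge\epsilon$, and so $\sigma_1=\rho+o(1)$ there as well. ∎

### B.5 Proof of Theorem 2

Within either class of generic prefixes, each of $x,j,x'$ is uniformly distributed. By (4), both classes have mean $M_3$ before normalization. Their convex hulls therefore meet, and they are not separable. The same argument applies at the $y$ token, with mean $M_2$.

After normalization, the class means at $x'$ are $M_3/n_T$ and $M_3/n_F$. So every margin is at most

$$\frac{|M_3|}2\Big|\frac1{n_T}-\frac1{n_F}\Big|. \tag{33}$$

**Item 1.** For $\tau\le\tau_-$, the quantity (33) is $O(|A||B|/r_3^2)$. This is $O(\ell^2/N)$, by Lemma 2 before $\tau_1$ and by Lemma 6 afterwards.

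**Item 2.** The probe $h$ takes the value $m_3/n_T$ on every true generic prefix and $m_3/n_F$ on every false one. By (29), its margin is

$$\frac{m_3}{2n_F}\Big(\frac{n_F}{n_T}-1\Big)\ge(1-C\eta)\,\frac{\log(1/\eta)-C}{\ell}=(1-o(1))\frac{\log\ell}\ell.$$

Since $|M_3|\le n_T<n_F$, the quantity (33) is at most $\frac12(1-m_3/n_F)\le C\eta$.

**Item 3.** At the $y$ token, the true and false values of $n^2$ differ by $2\langle A,B+2\mathbf f\rangle$. So one of $\pm h$ separates the normalized states whenever $m_2\ne0$ and $\langle A,B+2\mathbf f\rangle\ne0$. Both quantities are real-analytic in $\tau$, so it suffices to show that neither vanishes identically. The following expansions are for $\tau\to0$ with $N$ fixed.

At $\tau=0$ we have $\lambda=0$, $P=\frac12$ and $n=t\sqrt2$. By (5) and (9),

$$\dot m_2(0)=\frac\kappa{2\sqrt2}\Big(1-1+\frac23\Big)+O(1/N)\ne0.$$

Also $\dot B(0)=0$, because $\hat p$ is uniform and $\Pr(y'=y)=1/N$. So $\langle A,B\rangle=O(\tau^3)$.

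At $t=2$ we have $\langle\hat p,\zeta\rangle=O(\tau^2)$. Equation (8) then gives $\lambda=\lambda_0\tau+O(\tau^2)$, with the same $\lambda_0\ne0$ for every prefix. Since $\mathbb E\langle\xi_x,\xi_j\rangle=\rho(1-1/N)$,

$$(N-1)\dot A_2=-2\rho(1-1/N)\lambda_0\tau+O(\tau^2).$$

Thus $\langle A,B+2\mathbf f\rangle=2A_2+O(\tau^3)$ has a nonzero coefficient of $\tau^2$. ∎
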